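# ALMOST SURE CLASSIFICATION AND TOTAL VARIATION ESTIMATION OF TAME PARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of distributions is discernible if some rule decides from a growing i.i.d. sample whether the true law belongs to it, and almost surely errs only finitely often. We study finite-dimensional models that are *tame*, that is, definable in an o-minimal structure. We prove that every model with a tame unnormalized density or a tame distribution function is discernible from all other distributions. It need not be closed or identifiable. We then consider laws produced by applying a tame parametric map to uniform noise, possibly conditioned on a tame event whose probability is bounded below. These include the usual generative networks of fixed architecture, with unrestricted weights and possibly singular output. Every such model can be estimated in total variation at the uniform rate $\sqrt{\log n/n}$, and its total variation closure is discernible.

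**Keywords and phrases.** Discernibility, minimum distance estimation, total variation, latent variables, generative models, VC dimension, o-minimality.

**Mathematics Subject Classifications:** Primary 62G05, 62G10. Secondary 03C64.

## §1. Introduction

Let $X_1,X_2,\ldots$ be independent with an arbitrary common law $P$ on $\mathbb R^d$. We call a family $\mathcal F$ of laws **discernible** if there are Borel functions $T_n$ such that, for every $P$, almost surely
$$T_n(X_1,\ldots,X_n)=1_{\{P\in\mathcal F\}}\quad\text{for all large }n.$$

The notion comes from Dembo and Peres (1994). Devroye and Lugosi (2002) studied it among densities. They proved that an $L_1$-closed class is discernible if its minimax risk tends to zero. From examples, they concluded that parametric classes are mostly discernible once their limit densities are added, and they removed the limits by hand for the gamma family.

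A general theorem for parametric models meets two obstacles. The first is that models are seldom closed, and their limits can be hard to list. Some hypothesis is needed, since even an analytic curve of normal laws can fail to be discernible (Example 7). The second is that many models specify only how to generate an observation from hidden variables. The density is then an integral, or does not exist, and it is not clear that the minimax risk tends to zero.

We address both obstacles for tame models, defined in Section 2. Any finite formula built from arithmetic operations, comparisons, exponentials, logarithms and the normal distribution function is tame.

- A model with a tame unnormalized density or a tame distribution function is discernible. With $p$ parameters, the rule can be made to change its answer at most $2p+4$ times with high probability (Theorem 1).
- A model given by a tame simulator has minimax total variation risk $O(\sqrt{\log n/n})$ (Theorem 2), and its closure is discernible (Theorem 3). The simulator may use rejection, provided that the acceptance probability is bounded below.

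For subanalytic simulators, and for ReLU networks with Gaussian input, we show that the model itself is discernible. For general tame simulators we prove this only for the closure. Our constants depend on the model, and we make no claim about computation.

General criteria for consistent or sequential testing are given by Dembo and Peres (1994), Ermakov (2014), Boeken, Skapinakis, Genin and Mooij (2026), and Ramdas (2026). They reduce the problem to a separation property, which must still be verified for the model at hand.

Tame families of sets have finite VC dimension (Laskowski, 1992), and Macintyre and Sontag (1993) applied this to neural networks. When the densities are tame, the minimum distance estimate of Yatracos (1985) therefore has risk $O(n^{-1/2})$; see Devroye and Lugosi (2001). Discernibility of *closed* classes of this kind follows as in Devroye and Lugosi (2002, Theorem 4).

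That argument does not reach hidden variables. Parametric integrals of globally subanalytic functions are tame (Comte, Lion and Rolin, 2000), but we know of no such theorem for integrands built with the exponential function. Our proof avoids the question.

For generative networks, the total variation guarantees known to us concern special architectures, such as one ReLU layer (Wu, Dimakis and Sanghavi, 2019) or invertible networks (Liang, 2021). General generators are usually treated in weaker metrics or after adding noise, under bounds on the weights or on smoothness (Schreuder, Brunel and Dalalyan, 2021; Chae, Kim, Kim and Lin, 2023).

Section 2 collects the tools. Section 3 treats models given by a formula. Section 4 states the results for simulators, and Sections 5 and 6 prove them. Section 7 shows what can happen without tameness.

## §2. Tame sets and functions

An **o-minimal structure** is a collection of subsets of the spaces $\mathbb R^k$ with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

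We fix any such structure and call its sets **tame**. A function is tame if its graph is. A family $(A_\theta)$ or $(g_\theta)$ is tame if it is tame jointly in the parameter and the variable.

One structure suffices for Examples 1 to 6. The globally subanalytic sets and the exponential function generate an o-minimal structure (Wilkie, 1996; van den Dries and Miller, 1994). Its Pfaffian closure is again o-minimal, and in it a $C^2$ function on a connected tame open set is tame whenever its gradient is (Speissegger, 1999).

We use the following facts, for which see van den Dries (1998).

**Definitions and choice.** Anything defined from tame objects by a first-order formula is tame. This covers closures, suprema and derivatives. Tame sets are Borel. One can choose a point tamely from each member of a tame family of nonempty sets, and a tame equivalence relation has a tame set of representatives.

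**Cells.** A tame set can be partitioned into finitely many cells, on each of which finitely many given tame functions are $C^1$. A cell is built one coordinate at a time. Each coordinate is either a function of the earlier ones, or is *free* in an open interval depending on them. Projection on the free coordinates is a bijection onto an open set, and their number is the dimension of the cell. Putting parameters first gives decompositions of bounded size in a tame family. In particular, the members of a tame family of univariate functions have boundedly many monotone $C^1$ pieces.

**Dimension.** The dimension of a tame set equals its Hausdorff dimension, and tame maps do not increase it. A tame subset of $\mathbb R^m$ is null exactly when its dimension is below $m$. If all fibers over an $e$-dimensional tame set have dimension $k$, the total space has dimension $e+k$. For nonempty tame $A$, the frontier $\overline A\setminus A$ has smaller dimension than $A$. So does the set of discontinuities of a tame function on $A$.

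**Shattering.** A tame family $\mathcal A$ of sets has finite VC dimension $V$. Its shatter coefficient therefore satisfies $s(\mathcal A,n)\le(n+1)^V$.

Write $\|P-Q\|_{\mathcal A}=\sup_{A\in\mathcal A}|P(A)-Q(A)|$. Without a subscript, the supremum is over all Borel sets, which gives the total variation distance. If $\mu_n$ is the empirical measure, the Vapnik–Chervonenkis inequalities state that
$$\mathbf P\{\|\mu_n-P\|_{\mathcal A}>t\}\le 8s(\mathcal A,n)e^{-nt^2/32},\qquad 
\mathbf E\|\mu_n-P\|_{\mathcal A}\le C_0\sqrt{\frac{\log (2s(\mathcal A,n))}{n}},\tag{1}$$
with $C_0$ universal. Tame families satisfy the required measurability conditions. Also, under any probability measure, a VC class has an $\epsilon$-net of size polynomial in $1/\epsilon$ for the symmetric difference distance. See Dudley (1999) for these results.

Throughout, $I=(0,1)$ and $\lambda_k$ is Lebesgue measure on $I^k$. The space $I^0$ is a single point of mass one. The letter $C$ denotes varying constants that depend only on the model.

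## §3. Models given by a formula

**THEOREM 1.** *Let $\Theta\subset\mathbb R^p$ be tame, and let $\mathcal F$ be of one of the following two kinds.*

*A. $\mathcal F$ consists of all laws on $\mathbb R^d$ with a density $ah_\theta$, where $a>0$, $\theta\in\Theta$, and $(h_\theta)$ is a given tame family of nonnegative functions.*

*B. $\mathcal F=\{P_\theta:\theta\in\Theta\}$, where the distribution functions of the $P_\theta$ form a tame family.*

*Then $\mathcal F$ is discernible. For any $\delta>0$, the rule can also be chosen so that, under every law, it changes its answer at most $2p+4$ times with probability at least $1-\delta$.*

The proof rests on a topological lemma. Let $L_0$ be the space of measurable functions on $\mathbb R^d$, modulo null sets, with convergence in measure on bounded sets. Related dimension arguments appear in van den Dries (2005) and Walsberg (2015).

**LEMMA 1.** *A tame family $\{g_\theta:\theta\in\Theta\}$ of real functions on $\mathbb R^d$, with $\Theta\subset\mathbb R^p$, is a union of at most $p+1$ sets $K\setminus K'$, where $K$ and $K'$ are closed in $L_0$.*

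**PROOF.** We first express convergence in $L_0$ tamely. Let $\rho(\theta,\eta)$ be the supremum of the $\epsilon\in(0,1]$ for which
$$\{x:|x|\le1/\epsilon,\ |g_\theta(x)-g_\eta(x)|>\epsilon\}$$
contains a ball of radius $\epsilon$, with $\sup\emptyset=0$. This function is tame, and
$$\rho(\theta_n,\eta_n)\to0\quad\Longleftrightarrow\quad g_{\theta_n}-g_{\eta_n}\to0\text{ in }L_0.\tag{2}$$

The implication from right to left is clear. For the other, let $E_0$ range over a tame family of subsets of a fixed ball. With $e_i$ the coordinate vectors, put
$$E_i=\{x:x+[0,r]e_i\subset E_{i-1}\},\qquad 1\le i\le d.$$
These sets meet lines in boundedly many intervals, uniformly in $r$ and $E_0$. So each step removes volume $O(r)$. If $E_0$ contains no cube of side $r$, then $E_d$ is empty and $E_0$ has volume $O(r)$. This gives (2).

By (2), almost everywhere equality is a tame equivalence relation on $\Theta$. Passing to representatives, we may assume that $\theta\mapsto g_\theta\in L_0$ is injective.

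Let $e=\dim\Theta$. We show that after a tame set of dimension below $e$ is discarded, $\Theta$ is locally compact and this map is a homeomorphism onto its image. The image is then locally compact, hence a difference of closed sets. Repeating the argument on the discarded set proves the lemma.

The discontinuities of $(\theta,x)\mapsto g_\theta(x)$ form a set of dimension below $e+d$. Its fiber over $\theta$ is thus null, except for $\theta$ in a set of dimension below $e$. Discard that set, and then the closure of the frontier of what remains. Now $\Theta$ is locally compact and $\theta\mapsto g_\theta$ is continuous.

The inverse map is continuous except at the points of the sets
$$\Theta_\epsilon=\Big\{\theta\in\Theta:\inf_{\eta\in\Theta,\ |\eta-\theta|\ge\epsilon}\rho(\theta,\eta)=0\Big\},\qquad\epsilon>0.$$
Suppose that some $\Theta_\epsilon$ has dimension $e$. Choose a compact tame $B\subset\Theta_\epsilon$ of dimension $e$ and diameter below $\epsilon$. For $\eta\in\Theta\setminus B$, put $t(\eta)=\inf_{\theta\in B}\rho(\eta,\theta)$. This is positive, by compactness, continuity and injectivity. Choose tamely a point $b(\eta)\in B$ with $\rho(\eta,b(\eta))<2t(\eta)$.

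For each $\theta\in B$ there are $\eta_n\notin B$ with $g_{\eta_n}\to g_\theta$. By (2), $t(\eta_n)\to0$ and $g_{b(\eta_n)}\to g_\theta$. Compactness and injectivity give $b(\eta_n)\to\theta$. Hence the tame set
$$\{(t(\eta),b(\eta)):\eta\in\Theta\setminus B\},$$
whose dimension is at most $e$, has the $e$-dimensional set $\{0\}\times B$ in its frontier. This is impossible.

It follows that the tame set $\bigcup_{\epsilon>0}\Theta_\epsilon=\bigcup_j\Theta_{1/j}$ has dimension below $e$. Discarding its closure finishes the argument. □

**PROOF OF THEOREM 1.** We construct a metric $\Delta$ on all laws, dominated by $\|\cdot\|_{\mathcal A}$ for a VC class $\mathcal A$, such that
$$\mathcal F=\bigcup_{j=1}^{p+2}(K_j\setminus K_j')\tag{3}$$
with all $K_j,K_j'$ closed and separable for $\Delta$.

In case A, take a countable $L_1$-dense set of densities $f_i$ in $\mathcal F$. Let $\mathcal A$ consist of the sets $\{f_i>f_j\}$ and the orthants $(-\infty,x]$ with rational $x$. This class is contained in a tame family. Put $\Delta(P,Q)=\|P-Q\|_{\mathcal A}$.

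On the $f_i$, the metric $\Delta$ equals total variation. The same then holds on the total variation closure $\overline{\mathcal F}$. Thus $\overline{\mathcal F}$ is separable and complete for $\Delta$, and therefore closed. Its members have densities, and the map from a law to its density is continuous from $\overline{\mathcal F}$ to $L_0$. Lemma 1, applied to the family $(ah_\theta)$ with $p+1$ parameters, gives (3).

In case B, let $\Delta$ be the $L_1$ distance between distribution functions with respect to standard Gaussian measure. This metric is separable and is dominated by the supremum over orthants. The map from a law to its distribution function is a continuous injection into $L_0$, so Lemma 1 again gives (3).

By (1), there are $t_n\to0$ such that $\sum_n\mathbf P\{\Delta(\mu_n,P)>t_n\}\le\delta$ for every $P$. At time $n$, call an index $l\le n$ *credible* if
$$\Delta(\mu_l,\mu_n)\le t_l+t_n.$$
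Reject a closed set $K$ if $\Delta(\mu_l,K)>t_l$ for some credible $l$. This decision is Borel when $K$ is separable. Let $T_n=1$ when, for some $j$, $K_j'$ is rejected and $K_j$ is not.

Almost surely, $\Delta(\mu_n,P)\le t_n$ for all large $n$. If $P\notin K$, the index $l=n$ rejects $K$ for all large $n$. If $P\in K$, an index that rejects $K$ must satisfy $\Delta(\mu_l,P)>t_l$. There are finitely many such indices, and each eventually ceases to be credible. So $T_n$ is eventually correct.

Finally, with probability at least $1-\delta$ we have $\Delta(\mu_l,P)\le t_l$ for all $l$. Then every index stays credible, and rejections are permanent. The decision on each of the $2p+4$ closed sets changes at most once. □

**REMARK 1.** The link between differences of closed sets and a bounded number of changes of answer is familiar in formal learning theory; see Kelly (1996).

**EXAMPLE 1: FINITE MIXTURES.** Fix $k$, and mix $k$ normal, gamma, beta, Weibull or Student densities, with all locations, scales and shapes free. The normalizing constants are absorbed by the free weights, so case A applies. It also applies to any subfamily given by a first-order condition, such as having exactly two local maxima. We never need to identify the limits of these families. □

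**EXAMPLE 2: ENERGY MODELS.** Let $H_\theta$ be a neural network of fixed architecture with tame activations. The densities proportional to $e^{-H_\theta}$ form a discernible class. Neither the normalizing constant nor the set of parameters for which it is finite has to be tame. □

## §4. Models given by a simulator

A **tame simulator** consists of a nonempty tame set $\Theta\subset\mathbb R^p$, a tame family of sets $S_\theta\subset I^m$ with $\lambda_m(S_\theta)\ge c>0$, and a tame family of maps $G_\theta:S_\theta\to\mathbb R^d$. It defines the laws
$$P_\theta(B)=\mathbf P\{G_\theta(U)\in B\mid U\in S_\theta\},$$
where $U$ is uniform on $I^m$. The basic case is $S_\theta=I^m$. The maps may be discontinuous, of any rank and far from injective. The laws need not have a common $\sigma$-finite dominating measure.

**THEOREM 2.** *For every tame simulator there are Borel estimates $\theta_n=\theta_n(X_1,\ldots,X_n)\in\Theta$ and a constant $C$ such that, for every law $P$ on $\mathbb R^d$ and every $n\ge2$,*
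$$\mathbf E\|P_{\theta_n}-P\|\le3\inf_{\theta\in\Theta}\|P_\theta-P\|+C\sqrt{\frac{\log n}{n}}.$$

**THEOREM 3.** *For every tame simulator, the total variation closure of $\{P_\theta:\theta\in\Theta\}$ is discernible.*

**REMARK 2.** The Bernoulli family shows that no general rate can improve on Theorem 2 by more than the factor $\sqrt{\log n}$.

Both theorems are proved in Section 6, from the lemma below. We do not know whether the exact Yatracos class of a tame simulator has finite VC dimension. The lemma says that VC dimension $O(\log(1/\epsilon))$ suffices to compute all distances in the model to within $\epsilon$.

**LEMMA 2.** *For every tame simulator there is a constant $C$ with the following property. For each $\epsilon\in(0,1/2]$ there is a tame family $\mathcal A_\epsilon$ such that, for all $n\ge1$ and $\theta,\eta\in\Theta$,*
$$s(\mathcal A_\epsilon,n)\le(n/\epsilon)^C,\qquad \|P_\theta-P_\eta\|\le\|P_\theta-P_\eta\|_{\mathcal A_\epsilon}+\epsilon.$$

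**EXAMPLE 3: GENERATIVE NETWORKS.** The normal quantile function is tame, so Gaussian input is allowed. Random choices among finitely many options are obtained by thresholding uniforms. The ReLU, sigmoid, tanh, GELU and softmax functions are tame. Theorems 2 and 3 therefore cover every generator of fixed architecture built from them. This includes decoders with added noise of unknown, possibly zero, variance, and samplers that iterate such a network a fixed number of times with fresh noise. The weights are unrestricted. □

**EXAMPLE 4: HIERARCHICAL MODELS.** Gamma variables of shape $a\ge1$ have rejection algorithms with tame formulas and acceptance probability bounded below uniformly in $a$ (Devroye, 1986, Chapter IX). For $a<1$, multiply a variable of shape $a+1$ by $U^{1/a}$. Consequently, the two theorems cover models that draw a fixed number of normal, gamma and beta variables, with parameters depending tamely on $\theta$ and on earlier draws, and then report a tame function of them. Indeed, take a proposal and its acceptance test for each draw whose shape depends on $\theta$ alone, and let $S_\theta$ be the event that all are accepted. This construction requires that earlier draws affect only locations and scales, and we claim the example only under that restriction. □

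In the next two examples the closure is not needed.

**EXAMPLE 5: SUBANALYTIC SIMULATORS.** Comte, Lion and Rolin (2000) proved that the volumes of the fibers of a bounded globally subanalytic family are given by polynomials in globally subanalytic functions and their logarithms. If $S_\theta$ and $G_\theta$ are globally subanalytic families, the distribution functions of the $P_\theta$ are therefore tame. By Theorem 1B, the model itself is discernible. □

**EXAMPLE 6: RELU NETWORKS WITH GAUSSIAN INPUT.** For a fixed architecture, this model is itself discernible. On each activation pattern the network is affine. Its output distribution function is thus a finite sum of Gaussian measures of polyhedra, whose coefficients are polynomials in the weights and the argument. By Theorem 1B, it suffices to show that
$$\gamma_m(a,b)=\int_{\{z\in\mathbb R^m:\ a_j\cdot z\le b_j,\ j\le s\}}\varphi(z)\,dz$$
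is tame in the Pfaffian closure, where $\varphi$ is the standard normal density.

We use induction on $m$, the case $m=0$ being trivial. Where all $a_j\ne0$ and the bounding hyperplanes are distinct, $\gamma_m$ is $C^1$. Its derivatives in $b_j$ and $a_j$ are
$$|a_j|^{-1}\int_{F_j}\varphi\qquad\text{and}\qquad-|a_j|^{-1}\int_{F_j}z\varphi,$$
where $F_j$ is the part of the polyhedron in the $j$-th hyperplane. The first integral is tame by induction. In the second, the normal component of $z$ is constant, and the divergence theorem turns the tangential component into Gaussian integrals over the facets of $F_j$. So it too is tame.

By Speissegger's theorem, $\gamma_m$ is tame on finitely many open cells with dense union. It is continuous wherever all $a_j\ne0$, so it is tame there as well. Constraints with $a_j=0$ do not involve $z$ and are handled by cases. □

## §5. Straightening a simulator

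We now change coordinates in the noise space, so that the output depends injectively on some coordinates and not at all on the others. The Jacobian must stay bounded uniformly in $\theta$.

A **chart** is a tame map $\phi:I^m\to I^m$ whose $j$-th coordinate depends only on the first $j$ variables and is injective in the $j$-th. A **subdivision** is a finite set of charts whose images are disjoint and cover $I^m$ up to a null set. Replacing a chart $\phi$ by the charts $\phi\circ\kappa$, with $\kappa$ running through a subdivision, gives another subdivision.

A subdivision *depends tamely on $\theta$* if its charts come from a fixed finite list of tame families, each used on a tame set of parameters. In this section, "bounded" means bounded uniformly in $\theta$.

The next lemma is the first-derivative case of the parametrization theorem of Yomdin (1987) and Gromov (1987), extended to o-minimal structures by Pila and Wilkie (2006). The proof follows Binyamini and Novikov (2021). We include it to obtain triangular charts with disjoint images.

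**LEMMA 3.** *For a tame family $F_\theta:I^m\to[0,1]^q$, there is a subdivision depending tamely on $\theta$ such that every $F_\theta\circ\phi$ is $C^1$ with bounded partial derivatives.*

**PROOF.** We suppress $\theta$. All choices below are tame in it, and all decompositions have bounded size.

Two observations will be used. Appending the identity map to $F$ makes the charts themselves $C^1$ with bounded derivatives. Appending the indicator of a tame set forces each chart to map into that set or into its complement.

For $m=1$, append the identity. Cut $I$ into intervals on which $F$ is $C^1$ and one coordinate $F_i$ has the largest absolute derivative, necessarily at least one. On each interval, use the inverse of $F_i$, preceded by an affine map of $I$ onto the range of $F_i$. All derivatives are then at most one in absolute value.

Let $m>1$, and write points as $(t,y)\in I\times I^{m-1}$. We refine in three steps, each time replacing $F$ by its compositions with the new charts.

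*Step 1: derivatives in $y$.* Apply the induction hypothesis to $F(t,\cdot)$, with $t$ as an additional parameter. Each resulting family of charts $\phi_t$ is used on boundedly many points and intervals of $t$. For each such interval, with affine parametrization $\ell$, take the chart
$$(t,y)\mapsto(\ell(t),\phi_{\ell(t)}(y)).$$
By Fubini's theorem these form a subdivision. We may now assume that $F$ is $C^1$ in $y$ for each $t$, with $\partial_yF$ bounded.

*Step 2: joint smoothness.* Decompose $I^m$ so that $F$ is $C^1$ on each open cell. Such a cell has the form
$$\{(x,s):x\in\Omega,\ a(x)<s<b(x)\},\qquad\Omega\subset I^{m-1}.$$
Extend $a$ and $b$ by zero, and apply the induction hypothesis to $(\mathrm{id},1_\Omega,a,b)$. For each resulting chart $\phi$ into $\Omega$, put
$$\kappa(x,s)=\big(\phi(x),\ (1-s)a(\phi(x))+s\,b(\phi(x))\big).$$
These maps form a subdivision and have bounded derivatives. Their first coordinates depend on $t$ alone, so composition with them keeps $\partial_yF$ bounded. We may now also assume that $F$ is $C^1$ on $I^m$.

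*Step 3: the derivative in $t$.* Let $f$ be a coordinate of $F$, and put $M(t)=\sup_y|\partial_tf(t,y)|$. We claim that $M$ is infinite at only finitely many points.

Otherwise it is infinite on an interval. On that interval, choose $y_K(t)$ tamely in $(K,t)$ with $|\partial_tf(t,y_K(t))|>K$. The interval splits into a number of pieces bounded independently of $K$, on each of which $y_K$ is $C^1$ with monotone coordinates. On a piece, $\partial_tf(t,y_K(t))$ has constant sign. Integrating the derivative of $f(t,y_K(t))$ shows that the length of the piece is at most
$$\frac{1+(m-1)\sup|\partial_yf|}{K}.$$
For large $K$ this is a contradiction.

Where $M$ is finite, choose $y(t)$ tamely with $|\partial_tf(t,y(t))|\ge M(t)/2$, and give $y$ a fixed value elsewhere. Apply the case $m=1$ to
$$t\mapsto\big(t,\ y(t),\ f(t,y(t)),\ 1_{\{M(t)=\infty\}}\big),$$
simultaneously for all coordinates $f$. Each resulting chart $\sigma$ avoids the points where $M=\infty$. By the chain rule,
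$$\sigma'\,\partial_tf(\sigma,y\circ\sigma)=\big(f(\sigma,y\circ\sigma)\big)'-\partial_yf(\sigma,y\circ\sigma)\cdot(y\circ\sigma)'.$$
The right side is bounded, and hence so is $|\sigma'|M(\sigma)$. The charts $(t,y)\mapsto(\sigma(t),y)$ complete the construction. □

We write $\psi_*\nu$ for the image of a measure $\nu$ under $\psi$.

**LEMMA 4.** *For a tame simulator there are integers $N$ and $k_1,\ldots,k_N\in\{0,\ldots,m\}$ such that*
$$P_\theta=\sum_{\alpha=1}^N(\psi_{\alpha,\theta})_*(q_{\alpha,\theta}\lambda_{k_\alpha}),\qquad 
q_{\alpha,\theta}(u)=\frac1{\lambda_m(S_\theta)}\int_{I^{m-k_\alpha}}g_{\alpha,\theta}(u,v)\,dv.\tag{4}$$
*Here $\psi_{\alpha,\theta}:I^{k_\alpha}\to\mathbb R^d$ is a tame family of injections, and $g_{\alpha,\theta}$ is a bounded nonnegative tame family on $I^m$. Each term is present on a tame set of parameters and is omitted elsewhere.*

**PROOF.** After a semialgebraic homeomorphism of the output space, we may assume that $G_\theta$ maps into $I^d$. Decompose the graph
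$$\{(G_\theta(z),z):z\in S_\theta\}$$
into cells, uniformly in $\theta$, with the *output coordinates listed before the noise coordinates*. Cells of dimension below $m$ correspond to null sets of $z$ and can be ignored.

Consider a cell of dimension $m$, and let $k$ of its free coordinates be output coordinates. The free coordinates parametrize the cell by an open set $\Omega\subset I^m$, in the form
$$y\mapsto\big(\xi(y_1,\ldots,y_k),\ \zeta(y)\big).$$
The map $\xi$ is injective because $y_1,\ldots,y_k$ are among its coordinates. The map $\zeta$ is injective because the cell lies in a graph.

Extend $\zeta$ by zero, apply Lemma 3 to $(1_\Omega,\zeta)$, and keep the charts $\phi$ that map into $\Omega$. Each $\chi=\zeta\circ\phi$ is injective and $C^1$ with bounded derivatives. Over all cells and charts, the images of these maps partition $S_\theta$ up to a null set. By change of variables, Lebesgue measure on the image of $\chi$ equals $\chi_*(g\lambda_m)$, where $g=|\det D\chi|$ is tame and bounded.

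Since $\phi$ is triangular, for $(u,v)\in I^k\times I^{m-k}$ we have
$$G_\theta(\chi(u,v))=\xi(\phi_1(u),\ldots,\phi_k(u)).$$
The right side is an injective tame function $\psi(u)$ of $u$ alone. Integrating out $v$ and summing gives (4). □

## §6. Proofs of Theorems 2 and 3

In (4), the integrals $q_{\alpha,\theta}$ may fail to be tame, but they range over a class with polynomial covering numbers. The maps $\psi_{\alpha,\theta}$ have no such compactness, but they are tame. We discretize the former and count sign patterns for the latter.

**PROOF OF LEMMA 2.** *Step 1: discretizing the integrals.* The functions $ag_{\alpha,\theta}$, with $1\le a\le1/c$, form a bounded tame family. Their subgraphs form a VC class. They therefore have an $L_1$-net of radius $\epsilon/(8N)$ and size at most $\epsilon^{-C}$, chosen within the family.

Each member $g$ of this net has boundedly many monotone pieces on lines parallel to the axes. Extending it by zero, we get
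$$\int|g(y+t)-g(y)|\,dy\le C|t|.$$
Thus averaging $g$ over the cubes of a grid of side $1/J$ changes it by at most $C/J$ in $L_1$. Choose $J\le C/\epsilon$ so that this error is at most $\epsilon/(8N)$, and integrate out $v$.

We obtain sets $\mathcal Q_\alpha$ of at most $\epsilon^{-C}$ functions, each constant on the grid cubes of $I^{k_\alpha}$. Every $q_{\alpha,\theta}$ is within $\epsilon/(4N)$ in $L_1$ of a member of $\mathcal Q_\alpha$. Making these replacements in (4) gives measures $\widetilde P_\theta$ with
$$\sup_B|\widetilde P_\theta(B)-P_\theta(B)|\le\epsilon/4.\tag{5}$$

*Step 2: the sets.* Given $\theta$ and $\eta$, list the injections for both parameters as $\psi_1,\ldots,\psi_{2N}$, and extend the notation $k_\alpha,\mathcal Q_\alpha$ accordingly. Put $\sigma_\alpha=1$ for the first $N$ indices and $\sigma_\alpha=-1$ for the others.

Let $V_\alpha$ be the open set on which $\psi_\alpha$ is a $C^1$ immersion. It has full measure. Otherwise $\psi_\alpha$ would have constant rank below $k_\alpha$ on an open set, contradicting injectivity. Define
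$$M_\alpha=\psi_\alpha(V_\alpha)\setminus\bigcup_{\beta:k_\beta<k_\alpha}\psi_\beta(V_\beta),$$
with omitted terms contributing empty sets. The part removed is null for the Hausdorff measure $\mathcal H^{k_\alpha}$, and sets $M_\alpha$ with different $k_\alpha$ are disjoint. For $x\in M_\alpha$, put
$$u_\alpha(x)=\psi_\alpha^{-1}(x),\qquad w_\alpha(x)=\big[\det(D\psi_\alpha^TD\psi_\alpha)(u_\alpha(x))\big]^{-1/2}.$$
The determinant is one if $k_\alpha=0$. Set $w_\alpha=0$ off $M_\alpha$. All these objects are tame in $(\theta,\eta,x)$, and none depends on $\epsilon$.

Let $\nu$ be the sum over $k$ of $\mathcal H^k$ restricted to $\bigcup_{k_\alpha=k}M_\alpha$. By the area formula, $(\psi_\alpha)_*(q\lambda_{k_\alpha})$ has density $w_\alpha\,q(u_\alpha)$ with respect to $\nu$. Define $\mathcal A_\epsilon$ as the family of all sets
$$\Big\{x:\sum_{\alpha=1}^{2N}\sigma_\alpha w_\alpha(x)\,q_\alpha(u_\alpha(x))>0\Big\},\qquad \theta,\eta\in\Theta,\quad q_\alpha\in\mathcal Q_\alpha.\tag{6}$$
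This is a finite union of tame families, hence tame. It contains a set $A$ that maximizes $(\widetilde P_\theta-\widetilde P_\eta)(A)$ over all Borel sets. By (5),
$$\|P_\theta-P_\eta\|\le(\widetilde P_\theta-\widetilde P_\eta)(A)+\epsilon/2\le(P_\theta-P_\eta)(A)+\epsilon.$$

*Step 3: counting.* Fix $x_1,\ldots,x_n$ and the functions $q_\alpha$. Choose one grid cube $R_\alpha$ for each $\alpha$, and let $b_\alpha$ be the value of $q_\alpha$ on it. Consider the condition
$$u_\alpha(x_i)\in R_\alpha\text{ for every }\alpha\text{ with }x_i\in M_\alpha,\qquad\text{and}\qquad\sum_\alpha\sigma_\alpha w_\alpha(x_i)b_\alpha>0.\tag{7}$$
The point $x_i$ belongs to the set (6) exactly when (7) holds for some choice of cubes.

Condition (7) says that the vector formed by $x_i$, the corners of the cubes and the numbers $b_\alpha$ lies in a set $E_{\theta,\eta}$. These sets form one tame family that does not depend on $\epsilon$ or on the $q_\alpha$. Let $V$ be its VC dimension.

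At most $nJ^{2Nm}$ vectors are involved. As $(\theta,\eta)$ varies, there are therefore at most $(nJ^{2Nm}+1)^V$ patterns of truth values. Multiplying by the number of choices of the $q_\alpha$, and using $J\le C/\epsilon$, gives $s(\mathcal A_\epsilon,n)\le(n/\epsilon)^C$. □

To make our procedures Borel, we replace probabilities by simulated frequencies, as in Karpinski and Macintyre (1997). Let $\mathcal A$ be tame. The sets $S_\theta$ and $G_\theta^{-1}(A)$, for $\theta\in\Theta$ and $A\in\mathcal A$, form a VC class. By (1), there is a finite list of points $z_l\in I^m$ whose frequencies approximate the volumes of all these sets to within $c/(4n)$.

Let $P_\theta^\flat$ be the empirical law of the points $G_\theta(z_l)$ with $z_l\in S_\theta$. Then
$$\|P_\theta^\flat-P_\theta\|_{\mathcal A}\le1/n\qquad\text{for all }\theta.\tag{8}$$
The quantity $\|P_\theta^\flat-\mu_n\|_{\mathcal A}$ is tame in $\theta$ and the sample, and takes finitely many values. Its minimum over $\theta$ is thus attained. Both the minimum and a suitable minimizer are tame, hence Borel, functions of the sample.

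**PROOF OF THEOREM 2.** Take $\mathcal A=\mathcal A_{1/n}$, and let $\theta_n$ be such a minimizer. For every $\theta$, (8) and the triangle inequality give
$$\|P_{\theta_n}-P_\theta\|_{\mathcal A}\le2\|P_\theta-\mu_n\|_{\mathcal A}+2/n.$$
By Lemma 2,
$$\|P_{\theta_n}-P\|\le3\|P_\theta-P\|+2\|\mu_n-P\|_{\mathcal A}+3/n.$$
Since $s(\mathcal A,n)\le n^{2C}$, the result follows from (1). □

**PROOF OF THEOREM 3.** For $j\ge2$, let $\mathcal B_j$ consist of the orthants and the members of $\mathcal A_{1/2},\ldots,\mathcal A_{1/j}$. Put
$$D_j(P)=\inf_\theta\|P_\theta-P\|_{\mathcal B_j}.$$

A law $P$ lies in the closure exactly when all $D_j(P)$ vanish. One direction is immediate. For the other, choose $\eta_j$ with $\|P_{\eta_j}-P\|_{\mathcal B_j}\le1/j$. Lemma 2 gives $\|P_{\eta_j}-P_{\eta_l}\|\le3/j$ for $l\ge j$. So the sequence converges in total variation. Its limit agrees with $P$ on orthants, and hence equals $P$.

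Let $D_{j,n}=\min_\theta\|P_\theta^\flat-\mu_n\|_{\mathcal B_j}$, where $P_\theta^\flat$ satisfies (8) for $\mathcal B_j$. Then
$$|D_{j,n}-D_j(P)|\le\|\mu_n-P\|_{\mathcal B_j}+1/n.$$
By (1), there are numbers $t_{j,n}$, tending to zero for each fixed $j$, such that for every $P$,
$$\mathbf P\{|D_{j,n}-D_j(P)|>t_{j,n}\}\le2^{-j}n^{-2}.$$
Almost surely, only finitely many of these events occur.

Put $T_n=1$ when $D_{j,n}\le t_{j,n}$ for all $2\le j\le n$. If $P$ is in the closure, then $T_n=1$ eventually. Otherwise some $D_j(P)$ is positive, and $T_n=0$ eventually. □

## §7. Models that are not tame

The conclusions above can fail for models with a single parameter.

**EXAMPLE 7: AN ANALYTIC CURVE THAT IS NOT DISCERNIBLE.** Consider the normal laws with mean $\sin\theta$ and variance $2+\sin(\sqrt2\,\theta)$, for $\theta\in\mathbb R$. The pairs of means and variances form a dense null subset of $[-1,1]\times[1,3]$.

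For any rule, $\mathbf P\{T_n=1\}$ is continuous on this square. If the family were discernible, its indicator would be a pointwise limit of continuous functions, and by Baire's theorem it would have a point of continuity. But the set and its complement are both dense. This is the category obstruction of Dembo and Peres (1994). □

**EXAMPLE 8: A SIMULATOR WHOSE MINIMAX RISK DOES NOT VANISH.** Let
$$G_\theta(z)=\big(z,\ 1_{\{\sin(2^\theta\pi z)>0\}}\big),\qquad z\in I.$$
The laws $P_1,P_2,\ldots$ are at mutual distance $1/2$. Choose $\theta$ uniformly from $\{1,\ldots,L\}$. The first coordinates of the sample are independent of $\theta$, and the second coordinates take at most $2^n$ joint values. So $\theta$ can be identified with probability at most $2^n/L$.

Any estimate with error below $1/4$ identifies $\theta$. Letting $L\to\infty$ shows that the minimax risk is at least $1/4$ for every $n$. □

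A bound on the number of parameters is also needed. Normal mixtures with at most $k$ components are discernible for each $k$, but their union over $k$ is not (Devroye and Lugosi, 2002, Example 23).

We leave open whether the logarithm can be removed from Theorem 2, and whether the closure can be removed from Theorem 3.

## §8. References

G. Binyamini and D. Novikov, "The Yomdin–Gromov algebraic lemma revisited," *Arnold Mathematical Journal*, vol. 7, pp. 419–430, 2021.

P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946, 2026.

M. Chae, D. Kim, Y. Kim, and L. Lin, "A likelihood approach to nonparametric estimation of a singular distribution using deep generative models," *Journal of Machine Learning Research*, vol. 24, 2023.

G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois Journal of Mathematics*, vol. 44, pp. 884–888, 2000.

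A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer, 1986.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

L. Devroye and G. Lugosi, "Almost sure classification of densities," *Journal of Nonparametric Statistics*, vol. 14, pp. 675–698, 2002.

L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

L. van den Dries, "Limit sets in o-minimal structures," in: *O-minimal Structures, Lisbon 2003*, Cuvillier, 2005.

L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel Journal of Mathematics*, vol. 85, pp. 19–56, 1994.

R. M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, 1999.

M. Ermakov, "On consistent hypothesis testing," arXiv:1403.6296, 2014.

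M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque*, vol. 145–146, pp. 225–240, 1987.

M. Karpinski and A. Macintyre, "Approximating the volume of general Pfaffian bodies," in: *Structures in Logic and Computer Science*, Springer, 1997.

K. T. Kelly, *The Logic of Reliable Inquiry*, Oxford University Press, 1996.

M. C. Laskowski, "Vapnik–Chervonenkis classes of definable sets," *Journal of the London Mathematical Society*, vol. 45, pp. 377–384, 1992.

T. Liang, "How well generative adversarial networks learn distributions," *Journal of Machine Learning Research*, vol. 22, 2021.

A. Macintyre and E. D. Sontag, "Finiteness results for sigmoidal 'neural' networks," in: *Proceedings of the 25th ACM Symposium on Theory of Computing*, 1993.

J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Mathematical Journal*, vol. 133, pp. 591–616, 2006.

A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

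N. Schreuder, V.-E. Brunel, and A. Dalalyan, "Statistical guarantees for generative models without domination," in: *Algorithmic Learning Theory*, 2021.

P. Speissegger, "The Pfaffian closure of an o-minimal structure," *Journal für die reine und angewandte Mathematik*, vol. 508, pp. 189–211, 1999.

E. Walsberg, *Metric Geometry in a Tame Setting*, Ph.D. thesis, University of California, Los Angeles, 2015.

A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, pp. 1051–1094, 1996.

S. Wu, A. G. Dimakis, and S. Sanghavi, "Learning distributions generated by one-layer ReLU networks," in: *Advances in Neural Information Processing Systems*, vol. 32, 2019.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.

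Y. Yomdin, "Volume growth and entropy," *Israel Journal of Mathematics*, vol. 57, pp. 285–300, 1987.
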